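# An Impossibility Result for All Exact Continual Learners, and the Memory Price of Matching Joint Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytic continual learning reproduces joint training exactly from a small summary of past data. Sezer (2026) showed that Simplex Equiangular Tight Frame (ETF) targets cannot improve its ridge head, which leaves open what other exact learners can achieve. We prove a limit for all of them. Suppose a deterministic $K$-class learner reproduces its own joint-training classifier from $S$ bits, however the data are split into tasks. Then its accuracy is at most $1/K+O(\sqrt\gamma\log(SK/\gamma))$ on some class-balanced dataset that an ETF head separates with margin $\gamma$. The dataset has polynomial size and dimension $2K+O(\log(SK/\gamma))$. We assume nothing about the loss, features, update rule or readout. The exponent is sharp. For fixed $K$ and large enough dimension $d$ and stream length $n$, error $\varepsilon$ costs $(1/\varepsilon)^{\Theta(1/\sqrt\gamma)}$ bits, up to a factor $d\log(dn)$. Polynomial memory suffices once exactness is dropped. Randomized exact learners obey a similar limit at any memory size, unless they use exponentially many samples or their state exposes individual examples.

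## 1 Introduction

**Analytic continual learning (ACL)** (Zhuang et al., 2022, 2024) makes two promises. It is *exact*: training task by task returns the classifier that joint training would return. It is also *exemplar-free*: only aggregate statistics are carried between tasks. Existing methods achieve both by using least squares. **Neural Collapse** (Papyan et al., 2020) suggests that a maximally separated head should do better, so one would like a learner that is exact and also finds a separating head when one exists.

Sezer (2026) ruled out the most direct attempt: under any fitting rule that is linear in its targets, ETF targets and one-hot targets give the same predictions. That theorem does not cover compressed frames or non-linear post-processing of the weights, and the latter helped in its experiments. Nor does it cover richer statistics, other losses, or recursions that do not accumulate a sum.

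We show that exactness itself is the obstacle. §3 proves that every deterministic exact learner with subexponential memory is close to chance on some separable dataset. §4 gives a matching exact learner and shows that the cost disappears if the output may depend on the order of the data. §5 treats randomized learners. The hard instances build on a moment-matching idea of Dagan and Feldman (2020). To our knowledge, no superpolynomial memory bound was known for exact learners that are free to choose their own objective. Appendix A compares the results with earlier work.

## 2 Preliminaries

An example is a pair $z=(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$, and one of $K\ge2$ labels. A dataset is a finite multiset of examples, and $D+D'$ is the multiset union. A *head* is a tuple $(w_c)$ of $K$ vectors of norm at most one. It *separates* $(x,y)$ *with margin* $\gamma$ if
$$\langle w_y-w_c,x\rangle\ge\gamma\qquad\text{for all }c\ne y .$$
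It is a Simplex ETF if the $w_c$ are unit vectors with pairwise inner products $-1/(K-1)$. We write $\operatorname{err}(h,D)$ for the fraction of $D$ that $h$ misclassifies. All maps are measurable, and $C$ denotes absolute constants that may change between statements.

An **exact learner with $S$ bits and horizon $n$** assigns to each dataset of size at most $n$ a classifier $h_D$ and a state $\sigma(D)\in\{0,1\}^S$, where $S\ge1$. The classifier $h_D$ is its joint-training output. The learner must have an update rule $U$ with
$$U(\sigma(D),D')=h_{D+D'}\qquad\text{whenever }|D+D'|\le n. \tag{1}$$
This is the weight-invariant property of GACL (Zhuang et al., 2024), required only for predictions and only for two tasks. As in GACL, a class may occur in both tasks. The classifier need not be linear, and computation is unrestricted.

## 3 The impossibility theorem

**Theorem 1 (Exactness forces near-chance accuracy).** *There are absolute constants $C,\gamma_0>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $\Lambda=\log(SK/\gamma)$. Suppose $d\ge2K+C\Lambda$ and $n\ge e^{C\Lambda}$. For every exact learner with $S$ bits and horizon $n$, each bound below holds for some class-balanced dataset $D$ of size at most $n$ that a Simplex ETF head separates with margin $\gamma$:*
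$$\text{(i)}\quad 1-\operatorname{err}(h_D,D)\le\frac1K+C\sqrt\gamma\,\Lambda,\qquad\qquad\text{(ii)}\quad\operatorname{err}(h_D,D)\ge\frac14\Big(\frac{SK}{\gamma}\Big)^{-C\sqrt\gamma}.$$

A learner whose accuracy exceeds $1/K+\delta$ on all such datasets therefore satisfies
$$S\ \ge\ \frac\gamma K\,\min\Big\{e^{\delta/(C\sqrt\gamma)},\ e^{(d-2K)/C},\ n^{1/C}\Big\}.$$
For fixed $K$ and $\delta$, margin $\gamma=d^{-2}$ and horizon $n=e^d$, this is $e^{\Omega(d)}$ bits. The failure occurs on the training data themselves, so it is unrelated to generalization.

**Corollary 2 (No target, expansion or post-processing escapes).** *Let $\gamma\le\gamma_0$, and let $\phi$ be any fixed feature map with $M$ coordinates, each stored in $b$-bit fixed point. Suppose $d\ge2K+C\log(MbK/\gamma)$. Consider any rule that computes a classifier from the per-class counts, sums and Gram matrices of $\phi(x)$. On some class-balanced dataset that an ETF head separates with margin $\gamma$, its accuracy is at most $1/K+C\sqrt\gamma\log(MbK/\gamma)$.*

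The corollary covers ACIL and GACL, RanPAC (McDonnell et al., 2023) for each draw of its projection, and class reweighting as in AIR (Fang et al., 2024). It also covers the compressed, equinorm, equiangular and ETF-projected heads of Sezer (2026).

The proof of Theorem 1 has two parts. First, a learner with few states must confuse many small datasets. By (1), each such confusion can be reused any number of times inside a larger dataset. This lets us trade almost any example for copies of a few fixed *anchor* examples without changing the classifier.

Second, we arrange many trades whose net effect on the anchors nearly cancels. The result is a family of separable datasets that label the same clusters differently but receive the same classifier. All proofs are in Appendix C.

## 4 Tightness and the role of order

The exponent $\sqrt\gamma$ is attained by a learner of the usual analytic form.

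**Theorem 3 (A matching exact learner).** *For all $\gamma,\varepsilon\in(0,1]$ there is an exact learner with horizon $n$ and*
$$S\le(K/\varepsilon)^{C/\sqrt\gamma}\,d\log(2dn)$$
*that has error at most $\varepsilon$ on every dataset of size at most $n$ separable with margin $\gamma$. Its state consists of per-class sums of a fixed integer-valued feature map, and its output is a linear head.*

Fix $K$, let $\gamma$ be small, and let $\varepsilon\le1/8$. Suppose $d-2K$ and $\log n$ are at least $C\log(1/\varepsilon)/\sqrt\gamma$. Theorems 1(ii) and 3 then determine the optimal memory of an exact learner as
$$(1/\varepsilon)^{\Theta(1/\sqrt\gamma)},$$
up to the factor $d\log(2dn)$.

Without exactness, the standard merge-and-reduce technique (Bagchi et al., 2007) does exponentially better.

**Proposition 4 (Order-dependent learners).** *Some deterministic one-pass learner meets the error guarantee of Theorem 3, for every order of the data, with $Kd^2\varepsilon^{-2}\operatorname{polylog}(Kdn/\gamma)$ bits.*

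The exponential cost thus comes from having to return the *same* accurate classifier for every split of the data.

## 5 Randomization and exemplar leakage

The dataset in Theorem 1 may depend on the learner's random seed. This dependence cannot be removed in general. A uniformly sampled replay buffer has the same distribution for every order of the data, and it supports accurate learning with polynomial memory. But it breaks the second promise of ACL. We show that every successful randomized learner must do so.

Call a randomized learner **exact in law** if the two sides of (1) have the same distribution. Its state includes any retained seed and may lie in any standard Borel space.

We express the second promise through membership inference at a low false-positive rate (Carlini et al., 2022). Draw $z_0,\dots,z_m$ independently from a distribution $\pi$, and let $\sigma=\sigma(z_1+\dots+z_m)$. The learner is **$(m,\alpha,\beta)$-exemplar-free** if, for every $\pi$ and every measurable set $A$,
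$$\Pr[(z_0,\sigma)\in A]\le\alpha\quad\Longrightarrow\quad\Pr[(z_1,\sigma)\in A]\le\beta .$$
This constrains only the state after a whole task of $m$ examples.

**Theorem 5 (Exact and exemplar-free learners).** *Let $\gamma\le\gamma_0$, $0<\alpha\le1/n$, $d\ge2K+C\log(1/\alpha)$ and $n\ge CK^2(m+\log n)/\gamma$. Suppose a learner with horizon $n$ is exact in law and $(m,\alpha,\beta)$-exemplar-free. Then there is a class-balanced distribution, separated with margin $\gamma$ by an ETF head, on which its expected test accuracy after $n$ i.i.d. examples is at most*
$$\frac1K+C\sqrt\gamma\log\frac1\alpha+n\beta .$$

Take $\alpha=e^{-\delta/(2C\sqrt\gamma)}$. Within the stated ranges, a learner that always beats chance by more than $\delta$ admits a membership test with this exponentially small false-positive rate and with true-positive rate above $\delta/(2n)$.

For an example, take any random statistic $\phi(x,y)$ of norm at most one, in any finite dimension. Accumulate its sum, adding independent $N(0,4I/m)$ noise with each example. This learner is exact in law. After $m$ examples, replacing one of them shifts an $N(0,4I)$ vector by at most $2$, so the likelihood ratio has second moment at most $e$. By Cauchy–Schwarz the learner is $(m,\alpha,\sqrt{e\alpha})$-exemplar-free. Taking $\alpha=n^{-4}$ bounds its accuracy by $1/K+O(\sqrt\gamma\log n)$, whatever its width and readout.

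## 6 Conclusion

Matching joint training exactly has a sharp worst-case price on separable data: $(1/\varepsilon)^{\Theta(1/\sqrt\gamma)}$ bits for error $\varepsilon$. No choice of targets, features, loss or weight post-processing removes it. To obtain a margin guarantee with polynomial resources, a learner must give up exactness, or use randomness and let its state expose individual examples.

## Appendix A. Related work

**Exact continual learning.** Sezer (2026) proves that two particular families of heads make the same predictions. Theorem 1 instead bounds the accuracy of every exact learner. Jenkinson Alvarez (2026) shows that the minimizer of a smooth convex residual loss can be maintained in a continuous state of fixed dimension precisely when the loss is polynomial. The preprint arXiv:2612.28764 derives exponential-family structure from order invariance of parameter updates, under a spanning assumption. These are structural results about exact computations. Our question is how accurate the best exact computation can be.

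**Memory lower bounds.** Chen et al. (2022) prove that continual PAC learning can need memory linear in the number of tasks. Knoblauch and Diethe (2026) prove exponential bounds for Boolean clause tasks when every past constraint must be satisfied. Cherapanamjeri et al. (2025) bound the memory needed for realizability testing under deletions. For streaming linear separation, Dagan et al. (2019) prove an $\Omega(d^2)$ bound. By Proposition 4, no superpolynomial bound holds for our task without an assumption such as exactness.

**Non-adaptive statistical queries.** The closest technical work is Dagan and Feldman (2020). For each $r<1$, they prove an $\exp(\Omega(\gamma^{-2r/5}))$ lower bound for learning binary halfspaces from non-adaptive statistical queries with exponentially small tolerance, in dimension at least $\gamma^{-2-2r/5}$. We take from them the idea of matching the moments of a distribution on one side of a threshold with those of a distribution concentrated on the other side. Hiding such a pair along a random direction follows Diakonikolas et al. (2017). Theorem 1 assumes neither additive statistics nor a tolerance. It also reaches the sharp exponent $1/2$, in dimension $2K+O(\gamma^{-1/2})$, at the $K$-class chance level.

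**Streaming and approximation.** Using state collisions to expose linear structure goes back to Ganguly (2007) and Li et al. (2014). Their reductions use deletions and very long streams, and the equivalence can fail for restricted streams (Kallaugher and Price, 2020). Lemma 6 uses the familiar counting argument for distinct subset sums, and lets us work with insertions, polynomial length and separable data. Theorem 3 combines Chebyshev amplification, as in Nisan and Szegedy (1994), with polynomial approximate sufficient statistics, as in Huggins et al. (2017).

## Appendix B. Limitations

The bounds are worst-case and their constants are not optimized. They do not predict accuracy on a particular benchmark.

Exactness must include splits that divide a class, as it does for the ACL recursions. If each class always arrives whole, a canonical coreset for each class gives an exact and accurate learner with polynomial memory.

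The readout in Theorem 3 is an exhaustive search, and we do not claim that its dependence on growing $K$ is optimal. For fixed $K$ and advantage over chance, Proposition 9 gives $S=\Omega(\sqrt{n/\log n})$ until the exponential threshold is reached. We do not know whether this can be raised to $\Omega(n)$.

## Appendix C. Proofs

We use three standard facts about the unit sphere of $\mathbb R^{d'}$, $d'\ge3$.

* **Caps** (Ball, 1997). For $0\le a<1$, the set $\{\omega:\omega_1\ge a\}$ has uniform measure at most $e^{-d'a^2/2}$.
* **Funk–Hecke formula** (Atkinson and Han, 2012, Ch. 2). Let $\mathcal A_tf(\theta)$ be the average of $f$ over $\{\omega:\langle\omega,\theta\rangle=t\}$. The operator $\mathcal A_t$ multiplies spherical harmonics of degree $i$ by $G_i(t)$, the degree-$i$ Gegenbauer polynomial normalized by $G_i(1)=1$.
* **Laplace's formula** (same source). $G_i(t)=\mathbb E\,(t+\sqrt{-1}\sqrt{1-t^2}\,Y)^i$, where $Y$ is one coordinate of a uniform unit vector in $\mathbb R^{d'-1}$.

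In the lower bounds we assume $\gamma\le1/24$ and set
$$t_\pm=-\tfrac38\pm3\gamma,\qquad\text{so that}\qquad-\tfrac12\le t_-<t_+\le-\tfrac14 .$$

### C.1 Two lemmas

For a list $B=(b_1,\dots,b_m)$ of anchor examples and $v\in\mathbb Z_{\ge0}^m$, let $B^v$ be the dataset with $v_a$ copies of $b_a$.

**Lemma 6 (Trading an example for anchors).** *Fix an exact learner with $S$ bits and horizon $n\ge m+1$. There is a measurable map $(B,z)\mapsto\psi_B(z)\in\{-1,0,1\}^m$ with the following properties.*

*(a) If $\psi_B(z)\ne0$, its coordinates sum to $1$, and*
$$h_{R+B^v+z}=h_{R+B^{v+\psi_B(z)}}$$
*for every $v\ge\mathbf1$ and every dataset $R$ for which the total size is at most $n$.*

*(b) If $b_1,\dots,b_m,z$ are i.i.d., then $\Pr[\psi_B(z)=0]\le3S/m$.*

*Proof.* Put $b_{m+1}=z$. A *collision* is a pair $I,I'\subseteq\{1,\dots,m+1\}$ of equal size whose datasets have the same state. If some collision has $m+1\in I\setminus I'$, take the first one in a fixed order and set
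$$\psi_B(z)=\mathbf1_{I'}-\mathbf1_{I\setminus\{m+1\}}.$$
Otherwise set $\psi_B(z)=0$. For (a), present the examples indexed by $I$ as the first task. By (1), they can be replaced by those indexed by $I'$.

For (b), let $F$ be the set of indices that lie in $I\setminus I'$ for no collision. Distinct subsets of $F$ of equal size have distinct states. Hence
$$2^{\lfloor|F|/2\rfloor}\le\binom{|F|}{\lfloor|F|/2\rfloor}\le2^S,$$
so $|F|\le2S+1\le3S$. By exchangeability, $\Pr[m+1\in F]\le3S/(m+1)$. ∎

**Lemma 7 (Moment matching).** *For every integer $k\ge1$ there are a number $0<J\le\sinh^2(3k\sqrt\gamma)$ and finitely supported probability measures $\tau_\pm$ on $[t_+,1/2]$ with the following property. With $p=1/(1+J)$, the measures*
$$\mu_\pm=p\,\delta_{t_\pm}+(1-p)\,\tau_\pm$$
*agree on all polynomials of degree at most $k$.*

*Proof.* Let $g$ be the affine map with $g(t_+)=1$ and $g(1/2)=-1$. Since $1/2-t_+\ge3/4$,
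$$1<g(t_-)\le1+16\gamma\le\cosh(6\sqrt\gamma).$$
Choose nodes $t_+=t_0<\dots<t_k=1/2$ with $g(t_i)=\cos(i\pi/k)$. Lagrange interpolation gives $f(t_-)=\sum_iL_if(t_i)$ whenever $\deg f\le k$, where
$$L_i=\prod_{j\ne i}\frac{t_--t_j}{t_i-t_j}.$$
The sign of $L_i$ is $(-1)^i$, and $L_0>1$. Taking $f=1$ gives $\sum_iL_i=1$. Taking $f=T_k\circ g$, with $T_k$ the Chebyshev polynomial, gives $\sum_i|L_i|\le\cosh(6k\sqrt\gamma)$. Therefore
$$J:=\sum_{i\text{ odd}}|L_i|\le\tfrac12\big(\cosh(6k\sqrt\gamma)-1\big)=\sinh^2(3k\sqrt\gamma).$$
Define $J\tau_-=\sum_{i\text{ odd}}|L_i|\delta_{t_i}$ and $J\tau_+=\sum_{i\text{ even}}L_i\delta_{t_i}-\delta_{t_+}$. Both are nonnegative and have mass $J$. The interpolation identity is then the claim. ∎

### C.2 The hard geometry

Identify the labels with $\mathbb Z/K$. Fix an integer $2\le q\le K$, and let $r\in\{0,\dots,q-1\}$ index $q$ competing labelings. Put $d'=d-2K$, which exceeds a large constant in every application.

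Draw a uniformly random orthonormal frame of $2K+1$ vectors $o,(\zeta_c),(\xi_j)$ in $\mathbb R^d$. Define
$$\nu_{cr}=o+\tfrac14(\zeta_c-\xi_{c-r})+2\gamma(\zeta_c+\xi_{c-r}),\qquad\theta_{cr}=\tfrac23(\zeta_c-\xi_{c-r})-\tfrac13o .$$
Then $\|\theta_{cr}\|=1$, $\langle\nu_{cr},\theta_{cr}\rangle=0$ and $\|\nu_{cr}\|^2\le2$. Let $V_{cr}$ be the span of $\theta_{cr}$ and the orthogonal complement of the frame. It has dimension $d'$ and is orthogonal to $\nu_{cr}$.

Let $\pi_{cr}$ be the law of the example
$$\big(\tfrac12(\nu_{cr}+\omega),\ c\big),\qquad\omega\text{ uniform on the unit sphere of }V_{cr}.$$
Its feature vector has norm at most one. Let $\rho_{cr}(t)$ be the same law with $\omega$ uniform on the slice $\langle\omega,\theta_{cr}\rangle=t$. Write $\rho_{cr}(\mu)=\int\rho_{cr}(t)\,d\mu(t)$.

If $x$ lies on slice $t$, the projection of $2x$ onto the span of the frame is
$$(1-t/3)\,o+(2\gamma+s)\,\zeta_c+(2\gamma-s)\,\xi_{c-r},\qquad s=\tfrac14+\tfrac23t. \tag{2}$$
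The remaining component has a law that does not depend on $(c,r)$. At $t=t_\pm$ we have $s=\pm2\gamma$. We record five properties.

* **(G1)** The law $\rho_{cr}(t_+)$ does not depend on $r$. We call it $\rho_c^+$.
* **(G2)** The feature law of $\rho_{cr}(t_-)$ depends only on $c-r$. Hence, for any classifier, the accuracies on these $Kq$ distributions sum to at most $K$.
* **(G3)** For each $r$, some ETF head $W_r$ separates with margin $\gamma$ all slices $\rho_{cr}(t_-)$, and all slices $\rho_{cr'}(t)$ with $t\ge t_+$ and $r'$ arbitrary.
* **(G4)** Given the frame, a draw from $\pi_{cr}$ has $t<t_+$ with probability at most $e^{-d'/32}$.
* **(G5)** The pair $(\nu_{cr},V_{cr})$ determines $\pi_{cr}$. Given this pair, $\theta_{cr}$ is uniform on the unit sphere of $V_{cr}$. In particular, each $\rho_{cr}(t)$ averages over $\theta_{cr}$ to $\pi_{cr}$.

Properties (G1) and (G2) follow from (2), since the $q$ pairs with a given value of $c-r$ carry distinct labels. Property (G4) is the cap bound with $t_+\le-1/4$.

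For (G3), put $v_c=\zeta_c+\xi_{c-r}$. By (2), every listed example $(x,c)$ has $\langle v_c,2x\rangle\ge4\gamma$, and $\langle v_{c'},2x\rangle\le0$ for $c'\ne c$. The $v_c$ are orthogonal and have norm $\sqrt2$. Subtracting their mean and dividing by $\sqrt{2(1-1/K)}$ gives a Simplex ETF with margin at least $\sqrt2\gamma$.

For (G5), a fixed orthogonal change of basis turns the frame into $(e_1,\dots,e_{2K},\theta_{cr})$, which is again a uniform frame. The vectors $e_1,\dots,e_{2K}$ determine $\nu_{cr}$ and $V_{cr}$. Given them, the last vector is uniform on the unit sphere of $V_{cr}$.

**Lemma 8 (A fixed statistic misses the hidden direction).** *Condition on $(\nu_{cr},V_{cr})$, and let $f$ be a bounded function chosen independently of $\theta_{cr}$. Then*
$$\mathbb E_{\theta_{cr}}\Big|\int f\,d\rho_{cr}(\mu_+)-\int f\,d\rho_{cr}(\mu_-)\Big|\le\lambda\,\|f\|_{L^2(\pi_{cr})},\qquad\lambda=2\cdot2^{-k/2}+4e^{-(d'-1)/6}.$$

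*Proof.* View $f$ as a function of $\omega$. The difference equals $\int\mathcal A_tf(\theta_{cr})\,d(\mu_+-\mu_-)(t)$. This operator multiplies harmonics of degree $i$ by $\int G_i\,d(\mu_+-\mu_-)$, which vanishes for $i\le k$ by Lemma 7.

For $i>k$ and $|t|\le1/2$, Laplace's formula and the cap bound give
$$|G_i(t)|\le\mathbb E\big(\tfrac14+\tfrac34Y^2\big)^{i/2}\le2^{-k/2}+\Pr[Y^2>\tfrac13]\le\lambda/2 .$$
So the operator has $L^2$ norm at most $\lambda$. Cauchy–Schwarz finishes the proof. ∎

### C.3 Proof of Theorem 1

Both parts follow from one bound.

**Proposition 9 (General error bound).** *There is an absolute constant $C_0$ with the following property. Let $\gamma\le1/24$ and $2\le q\le K$. Let $1/\eta\ge2$ be an integer, and put $\ell=\lceil\log(SK/\eta)\rceil$. Suppose*
$$d\ge2K+C_0\ell,\qquad n\ge C_0K^4S^2\eta^{-4}\ell .$$
*For every exact learner with $S$ bits and horizon $n$, there is a class-balanced dataset $D$ of size at most $n$, separated with margin $\gamma$ by an ETF head, such that*
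$$\operatorname{err}(h_D,D)\ge\frac{1-1/q}{1+q\sinh^2(C_0\ell\sqrt\gamma)}-3\eta .$$

*Proof.* *Step 0 (parameters).* Define the integers
$$m=3S/\eta,\qquad u=200\,\ell qm/\eta,\qquad N=qmu/\eta .$$
Then $\ell\ge2$, $\eta\ge e^{-\ell}$, $u^2/N=200\ell$, $Kqm\le3e^{2\ell}$ and $N\le1800\,\ell e^{4\ell}$. Take $k=C_1\ell$ in Lemma 7, with $C_1$ a large absolute integer, and then take $C_0\ge3C_1$ large. This ensures
$$KqmN\lambda\le\eta/3,\qquad Kqm\,e^{-d'/32}\le\eta/3 . \tag{3}$$

*Step 1 (a common dataset).* Draw the frame. For each $(c,r)$, draw a list $B_{cr}$ of $m$ anchors from $\pi_{cr}$, and write $\psi_{cr}=\psi_{B_{cr}}$. Mark each index $i\le N$ independently with probability $p$. For each class $c$ and index $i$, proceed as follows.

* If $i$ is marked, draw one example from $\rho_c^+$ and call it $z_{cri}$ for every $r$. For each $r$, draw $z'_{cri}\sim\rho_{cr}(t_-)$.
* If $i$ is unmarked, draw $z_{cri}\sim\rho_{cr}(\tau_+)$ and $z'_{cri}\sim\rho_{cr}(\tau_-)$ for each $r$.

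All draws are independent given the frame and the marks. Fix $(c,r)$ and condition on the frame and the anchors. By (G1), the $N$ pairs $(z_{cri},z'_{cri})$ are then i.i.d., with marginals $\rho_{cr}(\mu_+)$ and $\rho_{cr}(\mu_-)$.

Let $D_*$ consist of $u$ copies of each anchor and all the unprimed examples, with each shared example included once. It is class-balanced, and its size is at most $K(q+1)N\le n$. Setting $Z=p+q(1-p)=p(1+qJ)\ge1$, we have
$$\mathbb E|D_*|=KN(Z+\eta). \tag{4}$$

*Step 2 (the anchors do not run out).* For $0\le i\le N$, let
$$v_{cri}=u\mathbf1+\sum_{i'\le i}\big(\psi_{cr}(z_{cri'})-\psi_{cr}(z'_{cri'})\big)\in\mathbb Z^m .$$
Let $\mathcal E$ be the event that every anchor has $t\ge t_+$ and that $v_{cri}\ge\mathbf1$ for all $c,r,i$. We claim that $\Pr[\mathcal E^c]\le\eta$.

By (G4) and (3), the condition on the anchors fails with probability at most $\eta/3$.

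Now fix one of the $Kqm$ coordinate walks. Given the frame and the anchors, its increments are i.i.d. in $[-2,2]$. Call their mean $\Delta$. Given $(\nu_{cr},V_{cr})$, the list $B_{cr}$ is independent of $\theta_{cr}$. So Lemma 8 applies to the relevant coordinate of $\psi_{cr}$ and gives $\mathbb E|\Delta|\le\lambda$. By Markov's inequality and (3), all walks have $|\Delta|\le1/N$, except with probability $\eta/3$.

By Hoeffding's maximal inequality, a given walk ever deviates from its conditional mean by $u/2$ or more with probability at most $2e^{-u^2/(32N)}\le2e^{-6\ell}$. Summing over all walks gives at most $6e^{-4\ell}\le\eta/3$.

Outside these events, each walk stays within distance less than $u/2+1\le u$ of its starting value $u$. Since the walks are integer-valued, the claim follows.

*Step 3 (one classifier for $q$ datasets).* Assume $\mathcal E$ and fix $r$. Start from $D_*$. For each class $c$, and for $i=1,\dots,N$ in order, make two moves.

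1. If $\psi_{cr}(z_{cri})\ne0$, remove $z_{cri}$ and add $\psi_{cr}(z_{cri})$ to the multiplicities of $B_{cr}$.
2. If $\psi_{cr}(z'_{cri})\ne0$, insert $z'_{cri}$ and subtract $\psi_{cr}(z'_{cri})$ from those multiplicities.

The first move is Lemma 6(a) with $v=v_{c,r,i-1}$. The second is Lemma 6(a) read from right to left, with $v=v_{cri}$. Both preserve the classifier and all class counts.

Call the final dataset $D_r$. Then $h_{D_r}=h_{D_*}$, $|D_r|=|D_*|$, and $D_r$ is class-balanced. Each of its examples either has $t\ge t_+$ or lies on a slice $\rho_{cr}(t_-)$. By (G3), $W_r$ separates $D_r$ with margin $\gamma$.

*Step 4 (counting errors).* Given the frame and the marks, the primed examples are independent of $D_*$. By (G2), the expected number of triples $(c,r,i)$ with $i$ marked and $z'_{cri}$ misclassified by $h_{D_*}$ is at least $NpK(q-1)$.

Condition instead on $(\nu_{cr},V_{cr})$ and the marks. By (G5), the anchors $B_{cr}$ and any single $z'_{cri}$ are then i.i.d. from $\pi_{cr}$. Lemma 6(b) gives $\Pr[\psi_{cr}(z'_{cri})=0]\le\eta$. Discarding these triples loses at most $KqN\eta$ in expectation. Discarding the outcomes outside $\mathcal E$ loses at most as much again. Every remaining triple is an error in $D_r$.

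Put $\varepsilon_0=(1-1/q)/(1+qJ)$, so that $p(1-1/q)=\varepsilon_0Z$. We have shown
$$\mathbb E\Big[\mathbf1_{\mathcal E}\,|D_*|\sum_r\operatorname{err}(h_{D_r},D_r)\Big]\ge KqN(\varepsilon_0Z-2\eta). \tag{5}$$
If $\varepsilon_0\le3\eta$, any outcome in $\mathcal E$ proves the proposition. Otherwise, suppose that every $D_r$ has error below $\varepsilon_0-3\eta$ throughout $\mathcal E$. By (4), the left side of (5) is then at most
$$KqN(\varepsilon_0-3\eta)(Z+\eta)<KqN(\varepsilon_0Z-2\eta),$$
where we used $\varepsilon_0\le1\le Z$. This contradicts (5). Finally, $J\le\sinh^2(C_0\ell\sqrt\gamma)$ by Lemma 7. ∎

*Proof of Theorem 1.* Take $1/\eta=\lceil SK/\gamma\rceil$. Then $\eta\le e^{-\Lambda}\le\gamma$ and $\ell\le3\Lambda$, so Proposition 9 applies when $C$ is large. Put $a=C_0\ell\sqrt\gamma$.

*(i)* The bound is trivial if $a\ge1$. Otherwise take $q=\min\{K,\lceil1/a\rceil\}\ge2$. Since $\sinh^2a\le2a^2$ and $q\le2/a$,
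$$1-\frac{1-1/q}{1+q\sinh^2a}\le\frac1q+2qa^2\le\frac1K+5a. \tag{6}$$
The accuracy is therefore at most $1/K+5a+3\gamma$.

*(ii)* Take $q=2$. The error is at least
$$\frac1{2\cosh2a}-3\eta\ge\tfrac12e^{-2a}-3e^{-\Lambda}.$$
For small enough $\gamma_0$ we have $2a\le\Lambda/2$ and $e^{-\Lambda/2}\le1/12$. The error is then at least $\tfrac14e^{-2a}$, and $2a\le6C_0\sqrt\gamma\,\Lambda$. ∎

### C.4 Proof of Corollary 2

After a fixed rescaling, the statistics are sums of integers. They therefore define an exact learner with $S=O(KM^2(b+\log n))$ bits. Take $n=\lceil(MbK/\gamma)^{C'}\rceil$. Then $\Lambda=O(\log(MbK/\gamma)+\log C')$, so the horizon condition of Theorem 1 holds when $C'$ is a large constant. Apply Theorem 1(i). ∎

### C.5 Proof of Theorem 3

*Step 1 (a polynomial loss).* Let $k=\lceil\log_2(8K/\varepsilon)/(2\sqrt\gamma)\rceil$ and
$$P(t)=\frac{T_k(1+\gamma/2-t)^2}{T_k(1+\gamma/2)^2}=\sum_{i=0}^{2k}a_it^i .$$
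Then $P\ge0$ everywhere, and $P\ge1$ on $[-1,0]$. Also
$$T_k(1+\gamma/2)\ge\tfrac12(1+\sqrt\gamma)^k\ge\tfrac12\,2^{k\sqrt\gamma},$$
so $P\le\varepsilon/(2K)$ on $[\gamma/2,1]$. The recurrence $T_{i+1}(s)=2sT_i(s)-T_{i-1}(s)$ gives $\sum_i|a_i|\le36^k$. Define
$$\mathcal L(W)=\sum_{(x,y)\in D}\ \sum_{c\ne y}P\big(\langle w_y-w_c,x\rangle/2\big).$$
This is at least the number of errors of the head $W$. It is at most $\varepsilon|D|/2$ when $W$ has margin $\gamma$.

*Step 2 (a finite feature map).* Put $\varepsilon'=\varepsilon/(4K)$. For $x,v$ in the unit ball, $P(\langle v,x\rangle)=\langle F(x),F'(v)\rangle$, where
$$F(x)=\bigoplus_i\sqrt{|a_i|}\,x^{\otimes i},\qquad F'(v)=\bigoplus_i\operatorname{sgn}(a_i)\sqrt{|a_i|}\,v^{\otimes i}.$$
Both vectors have norm at most $6^k$. We make three approximations, each of which changes this inner product by at most $\varepsilon'/3$.

1. Round $x$ and $v$ to a net of the ball with radius $\kappa=\varepsilon'/(12k\,36^k)$ and size at most $(3/\kappa)^d$. This suffices because $P$ is $2k\,36^k$-Lipschitz on $[-1,1]$.
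2. Apply a fixed linear map into $\mathbb R^M$ that preserves, up to $\varepsilon'/3$, all inner products and squared norms among the images of the net under $F$ and $F'$. The Johnson–Lindenstrauss lemma provides one with $M=O(36^{2k}\varepsilon'^{-2}d\log(3/\kappa))$. The projected vectors have norm at most $2\cdot6^k$.
3. Round the projection of $F(x)$ to a grid of mesh $\varepsilon'/(6^{k+1}\sqrt M)$.

After rescaling, this gives an integer-valued feature map. Its $K$ class sums occupy $O(KM(k+\log(Mn/\varepsilon')))$ bits. This is within the stated bound because $k=O(\log(K/\varepsilon)/\sqrt\gamma)$.

*Step 3 (the readout).* The class sums determine an estimate $\hat{\mathcal L}$ with $|\hat{\mathcal L}(W)-\mathcal L(W)|\le\varepsilon|D|/4$ for every head. The estimate takes finitely many values. Output a minimizer $\hat W$, chosen by a fixed rule from the class sums. This learner is exact, and on a dataset separable with margin $\gamma$,
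$$\mathcal L(\hat W)\le\varepsilon|D|/2+2\cdot\varepsilon|D|/4=\varepsilon|D| .\qquad∎$$

### C.6 Proof of Proposition 4

Round each feature vector to within $\gamma/4$, both in training and in prediction. The data remain separable, and each example takes $O(d\log(2d/\gamma)+\log K)$ bits.

The error sets of linear heads, with ties counted as errors, have VC dimension $O(Kd\log K)$. Put $\varepsilon_1=\varepsilon/\log_2(2n)$. By the VC theorem, every dataset has a sample of $b=O(Kd\log K/\varepsilon_1^2)$ of its points that preserves all error rates to within $\varepsilon_1$.

Collect the stream in buffers of size $b$ at level $0$. Whenever two full buffers share a level, replace their union by such a sample at the next level, with doubled weights. The replacements at one level change any weighted error count by at most $\varepsilon_1|D|$ in total, and there are at most $\log_2(2n)$ levels. At the end, output a head with no errors on the $O(b\log(2n))$ retained examples. Its error on $D$ is at most $\varepsilon$. ∎

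### C.7 Proof of Theorem 5

Use the geometry of C.2. Choose $k=O(\log(1/\alpha))$, and take $C$ large enough that $\lambda\le\alpha^3$ and $e^{-d'/32}\le n^{-2}$. Put $a=3k\sqrt\gamma$. The theorem is trivial if $a\ge1$, so assume $a<1$ and choose $q$ as in (6).

*Step 1 (changing one example in a task).* Fix $(c,r)$, condition on $(\nu_{cr},V_{cr})$, and write $\pi=\pi_{cr}$. Let $Q_z$ be the law of the state after a task consisting of $z$ and $m-1$ independent draws from $\pi$. Let $Q=\int Q_z\,d\pi(z)$.

Take the Lebesgue decomposition of the joint law $\pi(dz)Q_z(d\sigma)$ with respect to $\pi\otimes Q$. Let $A$ be the union of a null set carrying the singular part and the set where the density exceeds $1/\alpha$. Then $(\pi\otimes Q)(A)\le\alpha$. Since the learner is exemplar-free, the joint law gives $A$ mass at most $\beta$. So for $\pi$-almost every $z$,
$$Q_z=f(z,\cdot)\,Q+Q'_z ,$$
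where $0\le f\le1/\alpha$ and $\int f\,d(\pi\otimes Q)\le1$. The nonnegative measures $Q'_z$ have $\pi$-average mass at most $\beta$. By (G5), the exceptional set of $z$ is also null for $\rho_{cr}(\mu_\pm)$, for almost every $\theta_{cr}$.

Let $\Delta_{cr}$ be the total variation distance between $\int Q_z\,d\rho_{cr}(\mu_+)$ and $\int Q_z\,d\rho_{cr}(\mu_-)$. Apply Lemma 8 to each $f(\cdot,\sigma)$, and (G5) to the remainders $Q'_z$. This gives
$$\mathbb E\,\Delta_{cr}\le\beta+\lambda\int\|f(\cdot,\sigma)\|_{L^2(\pi)}\,dQ(\sigma)\le\beta+\frac{\lambda}{\sqrt\alpha}\le\beta+n^{-2}. \tag{7}$$

*Step 2 (the distributions).* Given the frame, and with $Z=p(1+qJ)\ge1$, define
$$P_*=\frac{1-\gamma}{KZ}\sum_c\Big[p\,\rho_c^++(1-p)\sum_r\rho_{cr}(\tau_+)\Big]+\frac\gamma{Kq}\sum_{c,r}\pi_{cr},$$
$$P_r=P_*+\frac{1-\gamma}{KZ}\sum_c\big[\rho_{cr}(\mu_-)-\rho_{cr}(\mu_+)\big].$$
By (G1), these are class-balanced probability distributions. By (G2), every classifier has error at least $(1-\gamma)(1-1/q)/(1+qJ)$ on $P_r$, averaged over $r$. By (6), its average accuracy is at most $1/K+5a+\gamma$. In particular, this holds for a classifier trained on $n$ draws from $P_*$.

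*Step 3 (changing the whole sample).* Replace the $n$ draws from $P_*$ by draws from $P_r$, one at a time. The output law is linear in the law of the draw being replaced. So one replacement changes it, in total variation, by at most the average over $c$ of the effect of switching that draw from $\rho_{cr}(\mu_+)$ to $\rho_{cr}(\mu_-)$.

Fix $c$. Each of the other $n-1$ draws independently comes from the mixture component $\pi_{cr}$ with probability $\gamma/(Kq)$. By a Chernoff bound and the hypothesis on $n$, at least $m-1$ of them do, except with probability $n^{-2}$.

Condition on which draws these are. Present the first $m-1$ of them, together with the switched draw, as the first task. Exactness in law leaves the output distribution unchanged. The remaining draws are conditionally independent of this task, so the switch changes the output law by at most $\Delta_{cr}$.

By (7), the $n$ replacements together change the output law by at most $n\beta+2/n$, in expectation over the frame.

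*Step 4 (making the distribution separable).* In $P_r$, condition each component $\pi_{cr'}$ on $t\ge t_+$. This preserves class balance, and by (G3) the head $W_r$ separates the result with margin $\gamma$. By (G4), the distribution moves by at most $n^{-2}$ in total variation. The expected test accuracy therefore changes by at most $(n+1)/n^2\le2/n$.

Averaged over the frame and $r$, the expected test accuracy is at most
$$\frac1K+5a+\gamma+n\beta+\frac4n .$$
Some frame and some $r$ attain this bound. Since $1/n\le\gamma$ and $a=O(\sqrt\gamma\log(1/\alpha))$, the theorem follows. ∎
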